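\documentclass[a4paper, 10pt, conference]{ieeeconf}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}{Definition}[section]
\newtheorem{alem}{Lemma}
\renewcommand{\thealem}{A.\arabic{alem}}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\AV}{\text{AV}}
\newcommand{\HV}{\text{HV}}
\newcommand{\TOT}{\text{TOT}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\ran}{ran}

\title{\LARGE \bf
Stabilizing Traffic via Selfish Autonomous Vehicles:\\ A Generic Obstruction and Its Removal by Discounting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks which driving costs allow selfish autonomous vehicles (AVs) to stabilize unstable human traffic on a ring road. The setting is the coupled mean field game and Aw-Rascle-Zhang model of Huang, Di, Du and Chen. The cost may be any smooth function of the AV's speed and of the two local densities that is strongly convex in the speed. Without discounting there is an obstruction. If the cost satisfies Lions' monotonicity condition, or if it does not make AVs speed up when the human density rises, then generically the uniform flow is nonlinearly unstable. This holds at every penetration rate below 100\% and on every ring. Discounting removes the obstruction. For every positive penetration rate we give an explicit discounted cost, with gains inversely proportional to the AV density, that makes the uniform flow locally exponentially stable in $H^2$. The stability is uniform in the horizon and survives small changes of the model.
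\end{abstract}

\section{Introduction}
\label{sec:intro}

Autonomous vehicles (AVs) will share the road with human vehicles (HVs) for a long time. One hoped-for benefit is that they will damp the stop-and-go waves that human drivers generate, as a single AV did in a ring road experiment \cite{stern}.

Most of the theory behind this hope is microscopic and assigns a feedback law to the AVs. Stabilizability of a ring is studied in \cite{cui,zheng}, and the required penetration rate in \cite{wu,hayat,bahavarnia}. In particular, \cite{hayat} proves that a strictly stable car-following population stabilizes an unstable one above a critical penetration rate that is less than 100\%.

A privately owned AV, however, minimizes its own cost. Huang, Di, Du and Chen modeled such AVs by a mean field game (MFG) \cite{huang2020game} and coupled the game to the Aw-Rascle-Zhang (ARZ) model for HVs \cite{huang2019,huang2020trc}. The simulations in \cite{huang2019} suggest that mixed traffic is stable when there are enough AVs, and that penalizing the HV density with a weight $\beta>0$ helps. That paper leaves two problems open: to analyze the stability of mixed traffic, and to relate it to general AV cost designs.

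Existing long-horizon results for MFGs do not cover this coupling. Exponential turnpike estimates are known for monotone first-order games in one dimension \cite{mimikos}. Local versions are known for diffusive games with one or two populations \cite{cirant,ghattassi}. In all of these every agent optimizes. The MFG-ARZ system has no diffusion, contains an unstable population that does not optimize, and is typically part elliptic and part hyperbolic.

This paper treats the design problem for general costs that depend on the AV's speed and on the local densities. Human traffic is assumed to be unstable at the given total density. There are two main results.

\emph{Undiscounted AVs generically fail.} Suppose that the cost $f$ satisfies Lions' condition, or that it does not make AVs speed up when the HV density rises. Fix any penetration rate strictly between 0 and 100\%. Then for all but at most five values of $\beta$, the cost $f+\beta\rho^\HV$ gives a nonlinearly unstable uniform flow on every ring, and no terminal cost repairs it (Theorem \ref{thm:nonlin} and Corollary \ref{cor:five}). This applies to the cost used in \cite{huang2019}, for which $\beta=0$ is one of the exceptional values.

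\emph{Discounted AVs can succeed.} At every positive penetration rate, an explicit cost with a large discount rate makes the uniform flow locally exponentially stable on every ring. The stability is uniform in the horizon and robust to small modeling errors (Theorem \ref{thm:design}). The gains grow as AVs become scarce, and equilibria far from the uniform flow are not excluded.

The mechanism is a symmetry. An undiscounted game is invariant under the joint reversal of space and time, so the AV density responds to a traveling wave with no phase lead. It can change the speed of the wave but cannot offset the phase lag of human drivers. Discounting breaks this symmetry.

Our analysis compares the number of unstable eigenvalues with the number of terminal conditions, an idea familiar from rational expectations models \cite{bk}. We also use standard eigenvalue perturbation theory \cite{kato} and exponential dichotomies \cite{coppel}.

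Section \ref{sec:pre} recalls the two models. Section \ref{sec:form} formulates and linearizes the coupled system. Section \ref{sec:no} proves the obstruction and Section \ref{sec:yes} gives the stabilizing design. The nonlinear existence theory used by both is in the Appendix.

\section{Preliminaries}
\label{sec:pre}

\subsection{Mean Field Game}

The road is a ring of length $L$ and the horizon is $[0,T]$. In an MFG \cite{lasry} each agent takes the evolution of the densities as given. Here an AV chooses its speed $u(t)\in[0,u_{\max}]$ to minimize
\[
\int_0^T e^{-\delta t}f(u,\rho^\AV,\rho^\HV)\,dt+e^{-\delta T}V_T(x(T)),
\]
where the densities are evaluated at its position $x(t)$. The cost $f$ is smooth with $f_{uu}>0$, and $\delta\ge0$ is the \emph{discount rate}. Subscripts $1$ and $2$ on $f$ denote derivatives in $\rho^\AV$ and $\rho^\HV$. The Hamiltonian is
\[
H(p,\rho^\AV,\rho^\HV)=\min_{0\le u\le u_{\max}}\{up+f(u,\rho^\AV,\rho^\HV)\}.
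\]

Let $\rho^\TOT=\rho^\AV+\rho^\HV$. When $u_{\max}$ and the jam density are scaled to $1$, the model of \cite{huang2019} has $\delta=0$ and
\begin{align}
f=\tfrac12u^2-u+u\rho^\TOT+\beta\rho^\HV. \label{eq:hddc}
\end{align}

\subsection{Aw-Rascle-Zhang Model}

The ARZ model \cite{aw,zhang} involves a desired speed $U(\rho)$, a hesitation function $h(\rho)$ and a relaxation time $\tau>0$. We take $U$ and $h$ to be smooth. The uniform flow of density $\bar\rho$ is linearly unstable when
\begin{align}
0<h'(\bar\rho)<-U'(\bar\rho), \label{eq:unst}
\end{align}
see \cite{seibold}. \emph{We assume \eqref{eq:unst} throughout.} In \cite{huang2019}, $U=1-\rho$ and $h=0.3\sqrt{\rho/(1-\rho)}$. For instance $h'(0.5)=0.6$, so \eqref{eq:unst} holds at $\bar\rho=0.5$.

\section{Model Formulation}
\label{sec:form}

\subsection{Coupled MFG-ARZ System}

The mixed traffic is described by
\begin{subequations}\label{eq:sys}
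\begin{align}
&\rho^i_t+(\rho^iu^i)_x=0,\qquad i=\AV,\HV,\\
&V_t-\delta V+H(V_x,\rho^\AV,\rho^\HV)=0,\\
&u^\AV=H_p(V_x,\rho^\AV,\rho^\HV),\\
&w_t+u^\HV w_x=[U(\rho^\TOT)-u^\HV]/\tau,
\end{align}
\end{subequations}
where $w=u^\HV+h(\rho^\TOT)$. The densities and $u^\HV$ are given at $t=0$, and $V=V_T$ at $t=T$. Unless stated otherwise, $V_T=0$.

A uniform flow has densities $\rho^\AV=a>0$ and $\rho^\HV=b>0$, and $V_x=0$. Its total density is $\bar\rho=a+b$ and its penetration rate is $a/\bar\rho$. HVs drive at $\bar v=U(\bar\rho)$ and AVs at the minimizer $\bar u$ of $f(\cdot,a,b)$. We assume that $\bar u,\bar v\in(0,u_{\max})$.

With all derivatives taken at the uniform flow, put
\begin{gather*}
\Delta=\bar u-\bar v,\quad A_j=\frac{af_{uj}}{f_{uu}},\quad \Gamma_j=\frac{af_j}{f_{uu}}\quad(j=1,2),\\
g_0=-bU',\quad g_\infty=bh',\quad \kappa=g_0-g_\infty>0.
\end{gather*}
We measure deviations by $Y=(m,n,W,P)$, where
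\begin{gather*}
m=\rho^\AV-a,\qquad n=\rho^\HV-b,\\
W=b\,[w-\bar v-h(\bar\rho)],\qquad P=aV_x/f_{uu}.
\end{gather*}
Near the uniform flow these are smooth coordinates for the two densities and the two speeds. The initial datum is $y(0)$, where $y=(m,n,W)$, and the terminal condition is $P(T)=0$. The value function is recovered from $Y$ as $V(x,t)=\int_t^Te^{-\delta(t'-t)}H\,dt'$.

We call a solution \emph{$\varepsilon$-close} if $Y$ is Lipschitz and $\norm{Y(t)}_{W^{1,\infty}}\le\varepsilon$ for all $t$. An unmarked norm is the $L^2$ norm on the ring. Constants $C$ never depend on $T$.

\begin{defn}[\cite{huang2019}]\label{def:stab}
The uniform flow is \emph{stable} in a given norm if, for each $\varepsilon>0$, there is $\varsigma>0$ with the following property. For all $T$, every solution whose datum $y(0)$ has norm at most $\varsigma$ keeps the norm of $Y(t)$ at most $\varepsilon$ on $[0,T]$. The flow is \emph{linearly stable} if the linearized system is stable; for this we use the $L^2$ norm.
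\end{defn}

\begin{defn}\label{def:loc}
The uniform flow is \emph{locally exponentially stable} if there are $\varsigma,\varepsilon,\eta,C>0$ with the following property. Let $T>0$ and $\norm{y(0)}_{H^2}\le\varsigma$, where $m(0)$ and $n(0)$ have mean zero. Then there is exactly one $\varepsilon$-close solution, and
\[
\norm{Y(t)}_{H^2}\le Ce^{-\eta t}\norm{y(0)}_{H^2},\qquad 0\le t\le T.
\]
The stability is \emph{robust} if it persists, with uniform constants, under small changes of $(a,b,\tau,\delta)$ and $C^5$-small changes of $(f,U,h)$.
\end{defn}

The mean zero condition says that $a$ and $b$ are the mean densities. Robust stability therefore also covers small changes in the numbers of vehicles.

\subsection{Linearization}

In the frame moving at speed $\bar v$, system \eqref{eq:sys} reads
\begin{align}
Y_t=KY_x+BY+\mathcal K(Y)Y_x+\mathcal N(Y) \label{eq:Y}
\end{align}
near $Y=0$. Here $\mathcal K(Y)=O(|Y|)$ and $\mathcal N(Y)=O(|Y|^2)$ are smooth, and
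\begin{align*}
K&=\begin{pmatrix}A_1-\Delta&A_2&0&1\\ g_\infty&g_\infty&-1&0\\0&0&0&0\\-\Gamma_1&-\Gamma_2&0&-\Delta\end{pmatrix},\\
BY&=\big(0,\ 0,\ -[W+\kappa(m+n)]/\tau,\ \delta P\big).
\end{align*}
The equations for $m$, $n$ and $P$ are in divergence form, apart from the term $\delta P$. We write $e_m,e_n,e_W,e_P$ for the coordinate vectors and $z_P$ for the last entry of a vector $z$.

A Fourier mode $e^{ikx}$ with $k\neq0$ evolves by $M_k=ikK+B$. Define
\begin{align*}
G(s)&=g_\infty+\kappa/(1+\tau s),\\
Q_1(c)&=(c+\Delta)^2-A_1(c+\Delta)+\Gamma_1,\\
Q_2(c)&=Q_1(c)+A_2(c+\Delta)-\Gamma_2,\\
\Psi(c,G)&=(c+\Delta-A_1)(c-G)-A_2G,\\
\Phi(c)&=cQ_1(c)-g_\infty Q_2(c).
\end{align*}
Put $c=s/(ik)$. Eliminating $W$ and expanding the remaining $3\times3$ determinant gives
\begin{multline}
\det(s-M_k)=(ik)^3(s+1/\tau)\\
\times\Big[cQ_1(c)-G(s)Q_2(c)-\frac{\delta}{ik}\Psi(c,G(s))\Big]. \label{eq:det}
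\end{multline}
Similarly $\det(c-K)=c\,\Phi(c)$. The phase lag of human drivers appears as
\begin{align}
\im G(i\omega)=-\frac{\kappa\tau\omega}{1+\tau^2\omega^2}. \label{eq:lag}
\end{align}

\begin{lem}\label{lem:high}
Suppose that $Q_2(0)\ne0$ and that $\Phi$ has simple roots $c_1,c_2,c_3$. Put $c_0=0$. For large $|k|$ the eigenvalues of $M_k$ are
\[
\lambda_j(k)=ikc_j+\sigma_j+O(1/k),\qquad 0\le j\le3,
\]
and its left and right eigenvectors are within $O(1/k)$ of those of $K$. Moreover $\sigma_0=-g_0/(\tau g_\infty)<0$, and for $j\ge1$
\begin{align}
\sigma_j=\frac{\kappa Q_2(c_j)/(\tau c_j)+\delta\Psi(c_j,g_\infty)}{\Phi'(c_j)}. \label{eq:sigma}
\end{align}
\end{lem}

\begin{proof}
Since $\Phi(0)\neq0$, the eigenvalues of $K$ are distinct. Hence the eigenvalues and eigenvectors of $K+B/(ik)$ are analytic in $1/(ik)$. For $j\ge1$, insert $c=c_j+\sigma_j/(ik)+O(k^{-2})$ and $G=g_\infty+\kappa/(ik\tau c_j)+O(k^{-2})$ in \eqref{eq:det}. For $j=0$, note that $(ik)^{-3}\det(s-M_k)$ tends to $-(g_0+g_\infty\tau s)Q_2(0)/\tau$ for bounded $s$.
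\end{proof}

\subsection{From the Spectrum to the Nonlinear System}

On the ring, $k\in(2\pi/L)\mathbb Z$. It is convenient to \emph{define}
\[
M_0=B+\operatorname{diag}(-1,-1,0,1).
\]
This matrix is stable on $\{P=0\}$, and $M_0e_P=(\delta+1)e_P$. Let $\mathcal M$ be the Fourier multiplier with symbol $M_k$, and consider
\begin{align}
Y_t=\mathcal MY+\mathcal K(Y)Y_x+\mathcal N(Y). \label{eq:Ymod}
\end{align}
Equations \eqref{eq:Y} and \eqref{eq:Ymod} agree when $m,n,P$ have mean zero. In either equation each of these three means solves a homogeneous scalar linear ODE, so it vanishes for all times if it vanishes once.

Let $\Pi_k^+$ and $\Pi_k^-$ be the spectral projections of $M_k$ for the open right and left half planes. We drop the index $k$ to denote the corresponding multiplier. Three hypotheses will be used.

\begin{itemize}
\item[(H1)] Lemma \ref{lem:high} applies, $\sigma_j\ne0$ whenever $c_j$ is real, and no $M_k$ has an eigenvalue on $i\mathbb R$.
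\item[(H2)] There is a bounded family $\nu_k\in\ran\Pi_k^+$ with $(\nu_k)_P=1$. We may take $\nu_{-k}=\overline{\nu_k}$.
\item[(H3)] $K$ has a non-real eigenvalue, each $\Pi_k^+$ has rank one, and the unstable eigenvalue $\lambda_k^+$ satisfies
\begin{align}
|(e^{tM_k}e_P)_P|\ge C^{-1}e^{t\re\lambda_k^+} \label{eq:H3}
\end{align}
for all $k$ and all $t\ge0$.
\end{itemize}

Under (H1), Lemma \ref{lem:high} diagonalizes all but finitely many $M_k$ with uniform bounds. So for some $\eta>0$,
\begin{align}
|e^{tM_k}\Pi_k^-|+|e^{-tM_k}\Pi_k^+|\le Ce^{-2\eta t},\quad t\ge0. \label{eq:dich}
\end{align}
Letting $t\to\infty$ in \eqref{eq:H3} gives $|(\Pi_k^+e_P)_P|\ge C^{-1}$. Thus (H1) and (H3) imply (H2), with $\nu_k=\Pi_k^+e_P/(\Pi_k^+e_P)_P$.

\begin{lem}\label{lem:ctrl}
If (H1) holds and $\Pi_k^+\neq0$ for all $k$, then $\inf_k|\Pi_k^+e_P|>0$.
\end{lem}

\begin{proof}
We have $\Pi_0^+e_P=e_P$. Let $k\ne0$, and suppose $\ell M_k=s\ell$ with $s\ne0$ and $\ell_P=0$. The fourth column gives $\ell_m=0$. The difference of the first two columns gives $s\ell_n=0$, and the first column then gives $\ell_W=0$. So every unstable left eigenvector has $\ell_P\ne0$, and $\Pi_k^+e_P\ne0$.

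Likewise, if $\ell K=c\ell$ with $c\neq0$ and $\ell_P=0$, then columns four, one and three give $\ell=0$. Since $\sigma_0<0$, the unstable eigenvalues for large $|k|$ belong to speeds $c_j\ne0$. Convergence of the left eigenvectors gives a uniform bound.
\end{proof}

We impose boundary conditions of the form
\begin{align}
\begin{split}
\Pi^-Y(0)&=\mathcal R_0\Pi^+Y(0)+\psi^-,\\
\Pi^+Y(T)&=\mathcal R_T\Pi^-Y(T)+\psi^+,
\end{split}\label{eq:bc}
\end{align}
with $\psi^\pm\in\ran\Pi^\pm$. The multiplier $\mathcal R_T$ has symbol $z\mapsto-z_P\nu_k$, so the second condition implies $P(T)=\psi^+_P$. There are two cases.

\emph{Case U.} (H1) and (H2) hold, and $\mathcal R_0=0$.

\emph{Case S.} (H1) and (H3) hold, and the symbol of $\mathcal R_0$ maps $\Pi_k^+e_P$ to $\Pi_k^-e_P$. This symbol is bounded, and in each mode $\Pi^--\mathcal R_0\Pi^+$ has kernel $\mathbb Ce_P$. Therefore \eqref{eq:bc} with
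\begin{align}
\psi^-=(\Pi^--\mathcal R_0\Pi^+)(y_0,0),\qquad\psi^+=0 \label{eq:psi}
\end{align}
is equivalent to $y(0)=y_0$ and $P(T)=0$.

\begin{prop}\label{prop:tool}
In Case U or Case S there are $\varepsilon_1,\varepsilon_2,\eta,C>0$ such that the following holds for all $T>0$. Let $\phi(t)$ be $e^{\eta t}$ or $e^{\eta(T-t)}$, and let $\psi^\pm$ be real with
\[
\varsigma:=\phi(0)\norm{\psi^-}_{H^2}+\phi(T)\norm{\psi^+}_{H^2}\le\varepsilon_1.
\]
Then \eqref{eq:Ymod}, \eqref{eq:bc} has exactly one $\varepsilon_2$-close solution. It is real, of class $C^1$, and satisfies $\phi(t)\norm{Y(t)}_{H^2}\le C\varsigma$.

The constants can be chosen uniformly over all real $\mathcal K,\mathcal N$ with a given $C^3$ bound on a fixed ball, $\mathcal N(0)=0$, and $|\mathcal K(0)|+|\mathcal N'(0)|\le\varepsilon_1$.
\end{prop}

The proof is in the Appendix.

\section{Undiscounted AVs: Instability Analysis}
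\label{sec:no}

In this section $\delta=0$. We assume that at least one of the following conditions holds at the uniform flow:
\[
\text{(L)}\quad af_{u1}^2<4f_{uu}f_1,\qquad\qquad\text{(D)}\quad f_{u2}\ge0.
\]
Condition (L) is Lions' monotonicity condition for the AV game with the HV density frozen, see \cite{munoz,mimikos}. It says that $Q_1$ has no real root. Condition (D) says that the AV's preferred speed does not increase with the HV density. Equivalently, $A_2\ge0$.

\subsection{Linear Instability}

The system has one terminal condition, so it can accommodate one unstable eigenvalue per mode. Generically there are at least two.

\begin{prop}\label{prop:count}
Assume (L) or (D). Suppose that $Q_2(0)\ne0$ and that $Q_1,Q_2$ have no common real root. Then for every real $k\ne0$, $M_k$ has no eigenvalue on $i\mathbb R$ and at least two, counted with multiplicity, in the right half plane.
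\end{prop}

\begin{proof}
For $0\le\theta\le1$ consider the quartic equation in $s$
\begin{align}
(1+\tau s)\big[cQ_1(c)-\theta G(s)Q_2(c)\big]=0,\quad c=\frac{s}{ik}. \label{eq:hom}
\end{align}
Its leading coefficient does not depend on $\theta$. At $\theta=1$ its roots are the eigenvalues of $M_k$.

Let $\theta>0$. Then $s=0$ is not a root, because $Q_2(0)\ne0$. If $s=i\omega\ne0$ is a root, then $c$ is real, and $G(s)$ is not real by \eqref{eq:lag}. This forces $Q_2(c)=0$ and then $Q_1(c)=0$, which is excluded. So the number of roots with $\re s>0$ is constant for $0<\theta\le1$.

This number, the hypotheses, and the linear coefficient $A_2$ of $Q_2-Q_1$ are all preserved when a small constant is added to $Q_1$. We may thus assume that $Q_1$ has simple nonzero roots. We count for small $\theta$.

Let $R=Q_2/Q_1$. The root issuing from $c=0$ solves $c=\theta G(ikc)R(c)$. Since $G(s)=g_0-\kappa\tau s+O(s^2)$,
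\begin{multline*}
c=\theta g_0R(0)\\+\theta^2g_0R(0)\big[g_0R'(0)-ik\kappa\tau R(0)\big]+O(\theta^3).
\end{multline*}
Hence
\[
\re s=-k\im c=\theta^2k^2\kappa\tau g_0R(0)^2+O(\theta^3)>0,
\]
whatever the sign of $R(0)$. This is one unstable root.

If $Q_1$ has non-real roots, they are conjugate, and one of them gives a second unstable root. Otherwise (D) holds and $Q_1$ has real roots $r_1,r_2$. Let $\gamma_j\neq0$ be the residue of $R$ at $r_j$. The root issuing from $r_j$ is $c=r_j+\theta\gamma_jG(ikr_j)/r_j+O(\theta^2)$. By \eqref{eq:lag},
\[
\re s=\theta\gamma_j\frac{k^2\kappa\tau}{1+\tau^2k^2r_j^2}+O(\theta^2).
\]
Since $\gamma_1+\gamma_2=A_2\ge0$, one residue is positive.
\end{proof}

\begin{thm}\label{thm:lin}
Let $\delta=0$ and $a,b,L>0$.
\begin{itemize}
\item[(i)] Under the hypotheses of Proposition \ref{prop:count}, each mode $k\neq0$ of the linearized problem has solutions whose amplification is exponentially large in $T$.
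\item[(ii)] No cost satisfying (L) makes the uniform flow linearly stable in $L^2$.
\end{itemize}
\end{thm}

\begin{proof}
(i) Since $\dim\ran\Pi_k^+\ge2$, this space contains a vector $z\ne0$ with $z_P=0$. The solution $e^{(t-T)M_k}z$ meets the terminal condition and is exponentially small at $t=0$.

(ii) By (i) we may assume $Q_2(0)=0$. Let $KY=0$. Rows one and four give
\[
Q_1(0)m+[Q_1(0)-Q_2(0)]n=0.
\]
By (L), $Q_1(0)\ne0$, so $m+n=0$. Row two then gives $W=0$. Hence there is a row vector $\ell$ with $W=\ell KY$ for all $Y$.

Suppose that the flow is linearly stable, and take $T=1$. For each $k\neq0$ the two-point problem for $Y'=M_kY$ has trivial kernel. So it has a solution $Y_k$ with $y(0)=(0,0,1)$ and $P(1)=0$, and $Y_k$ is bounded uniformly in $k$. Then
\[
W_k=\ell(Y_k'-BY_k)/(ik)\to0
\]
in distributions as $k\to\infty$. But the third equation makes $W_k$ uniformly Lipschitz, and $W_k(0)=1$. This is a contradiction.
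\end{proof}

When $Q_2(0)=0$, the instability in (ii) reflects a loss of derivatives. It does not rule out an estimate between different norms.

Part (i) extends to $N$ classes of AVs with different undiscounted costs. Their variables $X\in\mathbb R^{2N}$ satisfy a real system $X_t=(K_\AV X+nq)_x$, and the total AV density deviation is a real linear form $\ell X$. Put
\[
Q_1=\det(c-K_\AV),\quad Q_2=Q_1\,[1+\ell(c-K_\AV)^{-1}q].
\]
The characteristic equation is again \eqref{eq:hom} with $\theta=1$. If $Q_1$ has no real root and $Q_2(0)\ne0$, the same proof gives $N+1$ unstable roots against $N$ terminal conditions.

\subsection{Nonlinear Instability}

Call a cost \emph{nondegenerate} at the uniform flow if $Q_2(0)\ne0$, the polynomials $Q_1,Q_2$ have no common real root, and $\Phi$ has simple roots.

\begin{thm}\label{thm:nonlin}
Let $\delta=0$ and $a,b,L>0$. Let $f$ be nondegenerate and satisfy (L) or (D). Then there are $\eta,\varepsilon,C>0$ such that:
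\begin{itemize}
\item[(i)] For every $T>0$, system \eqref{eq:sys} with $V_T=0$ has a classical solution with mean densities $a,b$ and
\[
\norm{Y(0)}_{H^2}\le Ce^{-\eta T},\qquad\norm{y(T)}\ge\varepsilon.
\]
So the flow is unstable, in the sense of Definition \ref{def:stab}, in every norm between $L^2$ and $H^2$.
\item[(ii)] There is a sinusoidal profile $\varphi$ with the following property. If $0<\varsigma<1$ and $T\ge\eta^{-1}\log(1/\varsigma)$, then no solution with $y(0)=\varsigma\varphi$ is $\varepsilon$-close, whatever the terminal cost $V_T$.
\end{itemize}
\end{thm}

Part (ii) shows that selecting another equilibrium does not help, even if the terminal cost is tailored to the initial datum.

\begin{proof}
\emph{Hypothesis (H1).} If $c_j$ is a real root of $\Phi$, then $c_j\neq0$. Also $Q_2(c_j)\ne0$, since otherwise $Q_1(c_j)=0$. So $\sigma_j\ne0$ by \eqref{eq:sigma}, and Proposition \ref{prop:count} gives (H1).

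\emph{Hypothesis (H2).} We have $(\Gamma_1,\Gamma_2)\ne0$, since otherwise $-\Delta$ is a common root of $Q_1$ and $Q_2$. Thus
\[
\Sigma=\{P=0,\ \Gamma_1m+\Gamma_2n=0\}
\]
is a plane containing $e_W$. Any subspace of $\{P=0\}$ that is invariant under $K$, or under some $M_k$ with $k\ne0$, lies in $\Sigma$.

Suppose $\ran\Pi_k^+\subset\{P=0\}$ for some $k\ne0$. By dimension it equals $\Sigma$. It contains $e_W$ and $M_ke_W$, so it is spanned by $e_n$ and $e_W$. The trace of $M_k$ on it is $ikg_\infty-1/\tau$, which is impossible on an unstable subspace.

As $k\to\pm\infty$, $\ran\Pi_k^+$ converges to a span of at least two eigenvectors of $K$ with nonzero eigenvalues. This span lies in $\{W=0\}$. So it differs from $\Sigma$ and is not contained in $\{P=0\}$. Together with $\nu_0=e_P$, this proves (H2).

(i) Let $k_1=2\pi/L$. Choose $0\ne z\in\ran\Pi_{k_1}^+$ with $z_P=0$, small and independent of $T$. Apply Proposition \ref{prop:tool} in Case U with
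\[
\psi^-=0,\quad\psi^+=\re(ze^{ik_1x}),\quad\phi=e^{\eta(T-t)}.
\]
The solution has $P(T)=0$. Since $\Pi^-Y(0)=0$, the functions $m(0)$ and $n(0)$ have mean zero. Hence $Y$ solves \eqref{eq:Y}. The weighted bound gives $\norm{Y(0)}_{H^2}\le Ce^{-\eta T}$, and \eqref{eq:bc} gives $\norm{\psi^+}\le C\norm{Y(T)}=C\norm{y(T)}$.

(ii) Since $\Pi_{k_1}^+$ has rank at least two, there is $\hat\varphi\in\mathbb C^3$ with $\Pi_{k_1}^+(\hat\varphi,0)\notin\mathbb C\,\Pi_{k_1}^+e_P$. Put $\varphi=\re(\hat\varphi e^{ik_1x})$.

Let $Y$ be an $\varepsilon$-close solution with $y(0)=\varsigma\varphi$. The mode $k_1$ gives $\varsigma\le C\norm{\Pi^+Y(0)}$. Lemma \ref{lem:ctrl} gives $\norm{P(0)}\le C\norm{\Pi^+Y(0)}+C\varsigma$. Therefore
\begin{align}
\varsigma+\norm{Y(0)}\le C\norm{\Pi^+Y(0)}. \label{eq:low}
\end{align}
Since $V$ is periodic, $P$ has mean zero. So $Y$ solves \eqref{eq:Ymod}, and the nonlinear terms are bounded pointwise by $C\varepsilon|Y|$. Put $\Theta=\sup_te^{-\eta t}\norm{Y(t)}$. Duhamel's formula and \eqref{eq:dich} give
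\begin{align*}
\norm{\Pi^-Y(t)}&\le C\norm{Y(0)}+C\varepsilon\Theta e^{\eta t},\\
\norm{\Pi^+Y(t)}&\le C\varepsilon e^{-2\eta(T-t)}+C\varepsilon\Theta e^{\eta t}.
\end{align*}
For small $\varepsilon$ we obtain $\Theta\le C\norm{Y(0)}+C\varepsilon e^{-\eta T}$, and then
\[
\norm{\Pi^+Y(0)}\le C\varepsilon\big(\norm{Y(0)}+e^{-\eta T}\big).
\]
With \eqref{eq:low} and $\varepsilon$ small, this yields $\varsigma<e^{-\eta T}$.
\end{proof}

\begin{cor}\label{cor:five}
Let $\delta=0$, fix $a,b>0$, and let $f$ satisfy (L) or (D). For all but at most five real $\beta$, Theorem \ref{thm:nonlin} applies to $f+\beta\rho^\HV$ on every ring. In particular, $f$ does not give robust local exponential stability.
\end{cor}

\begin{proof}
The added term leaves $\bar u$, $Q_1$, (L) and (D) unchanged. It shifts $Q_2$ and $\Phi$ by nonzero constant multiples of $\beta$. One value of $\beta$ gives $Q_2(0)=0$. At most two make $Q_2$ vanish at a root of $Q_1$, and at most two make $\Phi$ vanish at a root of $\Phi'$.
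\end{proof}

The cost \eqref{eq:hddc} satisfies (D). With $U=1-\rho$ it has
\[
Q_1=c^2-ac+a\bar u,\qquad Q_2=c^2-a\beta.
\]
Condition (L) reads $a<4\bar u$. It holds for $\bar\rho\le0.75$, the range of the density experiments in \cite{huang2019}. In that range, under \eqref{eq:unst}, Theorem \ref{thm:lin}(i) gives exponential linear instability for \emph{every} $\beta\ne0$.

This does not contradict the computations in \cite{huang2019}. They test whether a long wave doubles within the time $2L/u_{\max}$, using a diffusive scheme. For fixed $k$ and small $\beta$, \eqref{eq:det} gives the extra eigenvalue the growth rate $k^2\kappa\tau g_0\beta^2/\bar u^2+O(\beta^3)$, which is slow for long waves.

\section{Discounted AVs: Controller Design}
\label{sec:yes}

\subsection{The Cost Function}

For parameters $\mu\ge1$, $A>(\mu-1)g_0$ and $D>0$, let
\begin{multline}
f=\frac12(u-\bar v)^2+\frac Aa(u-\bar v)(\rho^\TOT-\bar\rho)\\
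+\frac{D\delta}{a}\big(\rho^\TOT-\mu\rho^\HV\big). \label{eq:design}
\end{multline}
The first two terms make an AV slow down in dense traffic. The last makes it avoid other AVs and, if $\mu>1$, seek out HVs. Define
\begin{align*}
D_-&=\frac{\kappa\tau(A+g_0)^2}{A-(\mu-1)g_0},\\
D_+&=\frac{\tau\mu g_\infty^2\,[A-(\mu-1)g_\infty]}{\kappa}.
\end{align*}
As $A\to\infty$, the ratio $D_+/D_-$ tends to $\mu g_\infty^2/\kappa^2$. Hence $D_-<D_+$ whenever
\[
\mu>\big(|U'(\bar\rho)|/h'(\bar\rho)-1\big)^2
\]
and $A$ is large. \emph{Such parameters exist for every $a,b>0$ and every ARZ model satisfying \eqref{eq:unst}.} If $|U'|<2h'$, one may take $\mu=1$.

\begin{thm}\label{thm:design}
Let $a,b>0$ and $D_-<D<D_+$. There is $\delta_0$ such that, for every $\delta\ge\delta_0$ and every $L>0$, the cost \eqref{eq:design} makes the uniform flow robustly locally exponentially stable.

The window is sharp. If $D>D_+$ and $\delta$ is large, the flow is linearly unstable on every ring. If $D<D_-$ and $\delta>0$, it is linearly unstable on all sufficiently long rings.
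\end{thm}

The threshold $\delta_0$ is independent of $L$, but the constants in Definition \ref{def:loc} may depend on $L$, $a$ and $\delta$. As an example, take the ARZ parameters of \cite{huang2019} at $\bar\rho=0.5$, with $\mu=1$ and $A=4b$. The window is then $2.5\,\tau b^2<D<3.6\,\tau b^2$ at every penetration rate.

\subsection{Stability Analysis}

Put $\Gamma=D\delta$. The cost \eqref{eq:design} has $\Delta=0$, $A_1=A_2=A$, $\Gamma_1=\Gamma$ and $\Gamma_2=(1-\mu)\Gamma$. Thus $Q_2=c^2+\mu\Gamma$ and $\Psi=c(c-A-G)$. The bracket in \eqref{eq:det} vanishes exactly when
\begin{align}
\Gamma(c-\mu G)=\Big(c-\frac{\delta}{ik}\Big)c\,(A+G-c). \label{eq:disp}
\end{align}

\begin{prop}\label{prop:split}
Let $D_-<D<D_+$ and let $\delta$ be large. For every real $k\ne0$, $M_k$ has one eigenvalue with $\re s>0$ and three with $\re s<0$. Moreover (H1) holds, and $K$ has a non-real eigenvalue.
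\end{prop}

\begin{proof}
\emph{No eigenvalue lies on $i\mathbb R$.} The value $s=0$ does not solve \eqref{eq:disp}. Suppose that $s=i\omega\neq0$ does. Then $c=\omega/k$ is real and
\begin{gather*}
c-\mu G=(\zeta_1+i\zeta_2)(A+G-c),\\
\zeta_1=c^2/\Gamma,\qquad\zeta_2=c^2/(D\omega).
\end{gather*}
Put $q=1/(1+\tau^2\omega^2)\in(0,1)$. Then $G=G_1-iG_2$, where
\[
G_1=qg_0+(1-q)g_\infty,\qquad G_2=\kappa\tau\omega q.
\]
Let $\alpha_1=c-\mu G_1$ and $\alpha_2=A+G_1-c$. The imaginary and real parts of the equation give
\begin{align*}
\alpha_2&=(\mu+\zeta_1)\frac{G_2}{\zeta_2}=(1-q)(\mu+\zeta_1)\frac{\kappa D}{\tau c^2},\\
\alpha_1&=\zeta_1\alpha_2+\zeta_2G_2=\zeta_1\alpha_2+q\,\frac{\kappa\tau c^2}{D}.
\end{align*}
Both are positive, so
\begin{align}
\mu g_\infty<c<A+g_0. \label{eq:crange}
\end{align}
Since $\alpha_1+\alpha_2=A-(\mu-1)G_1$, we obtain
\begin{multline}
q\,[A-(\mu-1)g_0]+(1-q)[A-(\mu-1)g_\infty]\\
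=q\,\frac{\kappa\tau c^2}{D}+(1-q)(1+\zeta_1)(\mu+\zeta_1)\frac{\kappa D}{\tau c^2}. \label{eq:convex}
\end{multline}
By \eqref{eq:crange} and $D>D_-$, the coefficient of $q$ is smaller on the right than on the left. By \eqref{eq:crange}, $\zeta_1\le(A+g_0)^2/(D\delta)$, which tends to zero uniformly in $k$ and $\omega$. So \eqref{eq:crange} and $D<D_+$ show that, for large $\delta$, the coefficient of $1-q$ is also smaller on the right. This contradicts \eqref{eq:convex}.

\emph{Counting.} The number of unstable eigenvalues is therefore constant on $k>0$ and on $k<0$. We compute it for large $|k|$. The cubic
\[
\Phi(c)=c^2(c-A-g_\infty)+\Gamma(c-\mu g_\infty)
\]
has positive derivative on $\mathbb R$ once $3\Gamma>(A+g_\infty)^2$. It then has a non-real pair of roots and one real root $c_1$. As $\delta\to\infty$, we have $c_1\to\mu g_\infty$, and \eqref{eq:sigma} gives
\begin{align}
\sigma_1\to\frac{\kappa}{\tau g_\infty}\Big(1-\frac{D_+}{D}\Big). \label{eq:siglim}
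\end{align}
The limit is negative, and so is $\sigma_0$. The non-real pair contributes one eigenvalue to each half plane.
\end{proof}

The correct count does not by itself exclude resonant horizons, at which the forward-backward problem is singular. The next proposition excludes them.

\begin{prop}\label{prop:ric}
Let $D_-<D<D_+$ and let $\delta$ be large. Then (H3) holds on every ring.
\end{prop}

\begin{proof}
Only \eqref{eq:H3} remains, and it is clear for $k=0$. For $k\ne0$ let $Y(t)=e^{tM_k}e_P$ and $X=(m+(1-\mu)n,\,n,\,W)$. Then $X(0)=0$, $P(0)=1$ and
\[
X'=ikPe_1+E_kX,\qquad P'=\delta P-ik\Gamma X_1.
\]
Here $e_1=(1,0,0)$ and $|E_k|\le C_0(1+|k|)$, with $C_0$ independent of $\delta$ and $L$.

Let $\Lambda$ be the positive root of $\Lambda^2-\delta\Lambda=k^2\Gamma$, and put $d=\delta/\Lambda\in(0,1)$. Since $\Lambda\ge\max(\delta,|k|\sqrt\Gamma)$,
\[
\epsilon:=|E_k|/\Lambda\le C_0\big(\delta^{-1}+(D\delta)^{-1/2}\big).
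\]
While $P\ne0$, set $\xi=-ik\Gamma X/(\Lambda P)$. In the rescaled time $\Lambda t$,
\[
\dot\xi=(1-d)e_1-(d+\xi_1)\xi+\Lambda^{-1}E_k\xi,\qquad\xi(0)=0.
\]
The difference $\tilde\xi=\xi-(1-d)e_1$ satisfies
\[
\dot{\tilde\xi}=-(1+\tilde\xi_1)\tilde\xi-(1-d)\tilde\xi_1e_1+\Lambda^{-1}E_k\xi.
\]
On the sphere $|\tilde\xi|=\frac12$, the derivative of $\frac12|\tilde\xi|^2$ is at most $-\frac18+\frac34\epsilon$. So the ball $|\tilde\xi|\le\frac12$ is forward invariant if $\epsilon<\frac16$.

If the term with $E_k$ is dropped, then $\xi=\xi_1e_1$ with $\dot\xi_1=(1-d-\xi_1)(1+\xi_1)$. That solution has $0\le\xi_1\le1$, and $|\tilde\xi|\le e^{-1}<\frac12$ at rescaled time $1$. Suppose $\epsilon$ is below a small absolute constant. By Gronwall's inequality, the true solution then has $|\xi|\le2$ up to rescaled time $1$ and is in the ball at that time.

Hence, for $\delta$ large independently of $k$, we have $|\xi|\le2$ as long as $P\neq0$. Since $P'/P=\delta+\Lambda\xi_1$ is then bounded, $P$ never vanishes.

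On a given ring, $\Lambda/(|k|\Gamma)$ is bounded over $k\neq0$, so $|Y(t)|\le C|P(t)|$. Finally,
\[
e^{t\re\lambda_k^+}|\Pi_k^+e_P|=|\Pi_k^+Y(t)|\le C|P(t)|,
\]
and Lemma \ref{lem:ctrl} gives \eqref{eq:H3}.
\end{proof}

\emph{Proof of Theorem \ref{thm:design}.}
Propositions \ref{prop:split} and \ref{prop:ric} put us in Case S. Apply Proposition \ref{prop:tool} with $\phi=e^{\eta t}$ and the data \eqref{eq:psi}. The means of $m,n,P$ vanish, so the solution solves \eqref{eq:Y}. This proves local exponential stability.

For a nearby model, use its own variables $Y$ and its own moving frame. Keep the unperturbed $K$ and $B$, and put the differences into $\mathcal K$ and $\mathcal N$. Then $\mathcal N(0)=0$, and $\mathcal K(0)$ and $\mathcal N'(0)$ are small. The last part of Proposition \ref{prop:tool} gives robustness.

If $D>D_+$ and $\delta$ is large, \eqref{eq:siglim} gives $\sigma_1>0$. Then $M_k$ has two unstable eigenvalues for large $|k|$.

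Now let $D<D_-$. Multiply \eqref{eq:disp} by $ik$. At $k=0$ it has the simple root $c=A+g_0$, and expanding this root gives
\[
\re s=k^2\kappa\tau(A+g_0)(1-D/D_-)+O(k^3)>0
\]
for small $k\ne0$. A second unstable eigenvalue lies near $\delta$. In both cases the proof of Theorem \ref{thm:lin}(i) applies. \hfill$\blacksquare$

\section{Conclusion}

In the MFG-ARZ model, a high penetration rate of selfish AVs does not by itself produce stability. Under (L) or (D), a generic undiscounted cost leaves one unstable mode too many at every wavelength, and the nonlinear system inherits the instability. With discounting and large enough gains, any positive penetration rate suffices for robust local stability.

Three questions remain open. The first is whether the design \eqref{eq:design} dissipates waves of large amplitude. The second is the least penetration rate when the gains are bounded. The third concerns costs that also depend on the speeds of nearby vehicles, which lie outside the class studied here.

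\section*{APPENDIX}

We prove Proposition \ref{prop:tool}. The term $\mathcal K(Y)Y_x$ loses a derivative, and the hyperbolic modes do not regain it. We therefore start from a linear problem with variable coefficients. Write
\[
\norm{Y}_*=\sup_{0\le t\le T}\norm{Y(t)}+\norm{Y}_{L^2_tL^2_x}.
\]

\begin{alem}\label{lem:lin}
In Case U or Case S there are $\epsilon_0,C>0$, independent of $T$, with the following property. Let $\tilde K(x,t)$ be a real matrix and $\mathcal E(t)$ a strongly measurable family of operators such that
\[
\norm{\tilde K(t)}_{H^2}+\norm{\tilde K_t(t)}_{L^\infty}+\norm{\mathcal E(t)}_{L^2\to L^2}\le\epsilon\le\epsilon_0.
\]
Then the equation
\[
Y_t=\mathcal MY+\tilde KY_x+\mathcal EY+F
\]
with the conditions \eqref{eq:bc} has a solution in $C([0,T];L^2)$ satisfying
\begin{align}
\norm{Y}_*\le C\big(\norm{F}_{L^2_tL^2_x}+\norm{\psi^-}+\norm{\psi^+}\big). \label{eq:est}
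\end{align}
Every solution in $L^2_tH^1_x$ coincides with it.
\end{alem}

\begin{proof}
\emph{Step 1: decoupling.} Let $\pi_j$ be the spectral projections of $K$. Let $\tilde\pi_j$ and $c_j+d_j$ be the spectral projections and eigenvalues of $K+\tilde K$. Then $d_j$ is $O(\epsilon)$ in $H^2$, and it is real when $c_j$ is real. The matrix $J=\sum_j\pi_j\tilde\pi_j$ equals $I+O(\epsilon)$ in $W^{1,\infty}_{x,t}$, and
\[
J(K+\tilde K)=\Big(K+\sum_jd_j\pi_j\Big)J.
\]
Since $\mathcal M-K\partial_x$ is bounded on $L^2$, the equation for $Z=JY$ is
\[
Z_t=\mathcal MZ+\sum_jd_j\pi_jZ_x+\mathcal E_1Z+JF,
\]
where $\mathcal E_1$ is $O(\epsilon)$ on $L^2$.

Fix a large $k_0$. For $|k|>k_0$ let $r_j(k)$ and $\ell_j(k)$ be the dual right and left eigenvectors from Lemma \ref{lem:high}. Set them to zero for $|k|\le k_0$, and use the same letters for the multipliers. They differ from the constant eigenvectors of $K$ by operators of order $-1$. Multiplication by $d_j$ is $O(\epsilon)$ on $L^2$ and on $H^{-1}$. Hence $d_j\pi_j\partial_x-r_jd_j\partial_x\ell_j$ is $O(\epsilon)$ on $L^2$.

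Let $\chi_\pm$ be the projection on the modes $\pm k>k_0$. If $k$ and $k'$ have opposite signs, then $|k'|\le|k-k'|$. So $\chi_\pm d_j\partial_x\chi_\mp$ has norm at most $\sum_k|k||\hat d_j(k)|\le C\epsilon$ on $L^2$. We arrive at
\begin{align*}
Z_t&=\mathcal L(t)Z+\mathcal E_2Z+JF,\\
\mathcal L(t)&=\mathcal M+\sum_{j,\pm}r_j\chi_\pm d_j\partial_x\chi_\pm\ell_j,
\end{align*}
where $\mathcal E_2$ is $O(\epsilon)$ on $L^2$.

\emph{Step 2: a dichotomy for $\mathcal L$.} The equation $Z_t=\mathcal LZ$ splits into finitely many constant ODEs for $|k|\le k_0$ and eight scalar equations
\[
z_t=\lambda_jz+\chi_\pm(d_jz_x),\qquad z=\chi_\pm\ell_jZ.
\]
In each of these, $\re\lambda_j(k)$ has a fixed sign.

If $c_j$ is real, then $|\re\lambda_j|\ge C^{-1}$, and integration by parts gives $|\re\langle d_jz_x,z\rangle|\le C\epsilon\norm{z}^2$. If $c_j$ is not real, then $|\re\lambda_j|\ge C^{-1}|k|$ and $|\langle d_jz_x,z\rangle|\le C\epsilon\norm{z}_{H^{1/2}}^2$.

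For small $\epsilon$, the first term therefore dominates in the energy identity. Take time forward when $\re\lambda_j<0$ and backward otherwise. In that direction the equation is damped symmetric hyperbolic in the first case and coercive parabolic in the second. The standard Galerkin and energy method makes it well posed in $L^2$, with exponential decay.

Thus $\mathcal L$ generates a forward evolution $S^-(t,t')$ on $\ran\Pi^-$ and a backward evolution $S^+(t,t')$ on $\ran\Pi^+$. Their norms are at most $Ce^{-|t-t'|/C}$.

\emph{Step 3: boundary conditions.} Consider $Z_t=\mathcal LZ+F$ with \eqref{eq:bc} imposed on $Z$. In Case U, solve forward for $\Pi^-Z$ and then backward for $\Pi^+Z$. Duhamel's formula gives \eqref{eq:est}.

In Case S, the same formulas reduce the problem to an equation for $\Pi^+Z(0)$. Its operator is
\[
I-S^+\mathcal R_TS^-\mathcal R_0,
\]
where $S^+=S^+(0,T)$ and $S^-=S^-(T,0)$. We need an inverse that is bounded uniformly in $T$.

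Let $S_0^\pm$ denote these evolutions when all $d_j$ vanish. Applying $I-S_0^+\mathcal R_TS_0^-\mathcal R_0$ to $\Pi_k^+e_P$ shows that its symbol is the scalar
\[
e^{-T\lambda_k^+}(e^{TM_k}e_P)_P\big/(\Pi_k^+e_P)_P.
\]
By \eqref{eq:H3}, this is bounded away from zero uniformly in $k$ and $T$. It remains to show that
\[
(S^+-S_0^+)\mathcal R_TS^-+S_0^+\mathcal R_T(S^--S_0^-)
\]
is $O(\epsilon)$ on $L^2$, uniformly in $T$.

By (H3), the unstable eigenvalue for large $|k|$ belongs to a non-real $c_j$. So $\re\lambda_k^+\ge C^{-1}(1+|k|)$. The parabolic energy estimate bounds backward solutions in $L^2_tH^{1/2}_x$, so the term with $d_j$ is $O(\epsilon)$ in $L^2_tH^{-1/2}_x$. A second energy estimate gives $S^+-S_0^+=O(\epsilon)$ on $L^2$.

Next, $\mathcal L-\mathcal M$ is $O(\epsilon)$ from $L^2$ to $H^{-1}$. By Duhamel's formula, $S^--S_0^-$ is $O(\epsilon T)$ from $L^2$ to $H^{-1}$. The norm of $S_0^+$ from $H^{-1}$ to $L^2$ is at most
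\[
C\sup_k(1+|k|)e^{-(1+|k|)T/C}\le C'/T.
\]
The product is $O(\epsilon)$, as required.

\emph{Step 4: conclusion.} Treat $\mathcal E_2Z$ as part of the source. Treat $Z-J^{-1}Z$ at $t=0$ and $t=T$ as part of the boundary data. These terms are $O(\epsilon)\norm{Z}_*$, so Step 3 defines a contraction in $\norm{\cdot}_*$. Its fixed point gives the solution and \eqref{eq:est}. A solution in $L^2_tH^1_x$ satisfies the same Duhamel formulas, so it is this fixed point.
\end{proof}

\emph{Proof of Proposition \ref{prop:tool}.}
Let $\mathcal D=1-\partial_x^2$. The equation $Y_t=\mathcal MY+\tilde KY_x+F$ is equivalent to the equation of Lemma \ref{lem:lin} for $\phi\mathcal DY$, with source $\phi\mathcal DF$ and
\[
\mathcal E=\phi'/\phi-(2\tilde K_x\partial_x^2+\tilde K_{xx}\partial_x)\mathcal D^{-1}.
\]
This operator has norm at most $\eta+C\norm{\tilde K}_{H^2}$. The operators in \eqref{eq:bc} commute with $\mathcal D$. So for small $\eta$ and $\tilde K$, there is a solution with
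\begin{align}
\norm{\phi\mathcal DY}_*\le C_1\big(\varsigma+\norm{\phi\mathcal DF}_{L^2_tL^2_x}\big). \label{eq:H2}
\end{align}
It is real for real data, by uniqueness in $L^2_tH^1_x$.

Set $Y^0=0$, and let $Y^{i+1}$ solve
\[
Y^{i+1}_t=\mathcal MY^{i+1}+\mathcal K(Y^i)Y^{i+1}_x+\mathcal N(Y^i)
\]
with \eqref{eq:bc}. We claim that
\[
\norm{\phi\mathcal DY^i}_*\le2C_1\varsigma,\qquad\sup_t\norm{Y^i_t}_{H^1}\le C_2\varsigma.
\]
Suppose this holds for $i$. Since $\phi\ge1$ and $\varsigma\le\varepsilon_1$, the matrix $\tilde K=\mathcal K(Y^i)$ is $O(\varepsilon_1)$ in the norms of Lemma \ref{lem:lin}. Also $\norm{\mathcal N(Y^i)}_{H^2}\le C\varepsilon_1\norm{Y^i}_{H^2}$. For small $\varepsilon_1$, \eqref{eq:H2} gives the first bound for $i+1$. The equation then gives the second, with $C_2$ independent of $i$ and $T$.

The difference $Y^{i+1}-Y^i$ solves the linear problem with $\tilde K=\mathcal K(Y^i)$, zero boundary data and source
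\[
[\mathcal K(Y^i)-\mathcal K(Y^{i-1})]Y^i_x+\mathcal N(Y^i)-\mathcal N(Y^{i-1}).
\]
This source is bounded pointwise by $C\varepsilon_1|Y^i-Y^{i-1}|$. By \eqref{eq:est} the iterates converge in $\norm{\cdot}_*$. Interpolation with the $H^2$ bound gives convergence in $C([0,T];C^1)$. The limit $Y$ is a real $C^1$ solution with $\phi(t)\norm{Y(t)}_{H^2}\le C\varsigma$.

Let $\hat Y$ be any $\varepsilon_2$-close solution. Then $\hat Y-Y$ solves the linear problem with $\tilde K=\mathcal K(Y)$, zero boundary data and source
\[
[\mathcal K(\hat Y)-\mathcal K(Y)]\hat Y_x+\mathcal N(\hat Y)-\mathcal N(Y).
\]
This is bounded pointwise by $C(\varepsilon_1+\varepsilon_2)|\hat Y-Y|$, so \eqref{eq:est} gives $\hat Y=Y$ for small $\varepsilon_1$ and $\varepsilon_2$. Finally, take $\varepsilon_1$ small relative to $\varepsilon_2$, so that $Y$ is itself $\varepsilon_2$-close. \hfill$\blacksquare$

\end{document}
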